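# Posterior Sampling with Imagined Next States: Bellman-Complete Reinforcement Learning without Nested Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with a Bellman-complete value class is sample efficient whenever the decoupling coefficient is small. The algorithms known to achieve this contain a nested problem: to score one candidate value function, they minimize or integrate over the entire class. We show that the nesting can be removed at no statistical cost. Our algorithm attaches to each observed transition a weighted list of imagined next states, built from the value class alone, and samples from a posterior whose log-likelihood is a plain sum of squares. The lists estimate the Bellman backups of all value functions at once, at the rate of a separate regression for each. The regret matches that of conditional posterior sampling up to constants, with no model class, no resets and no dependence on the number of states. For classes given by circuits, the algorithm runs in polynomial time with a SAT oracle, and such an oracle is necessary. Sampling the conditional posterior itself is hard for the second level of the polynomial hierarchy.

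## 1 Introduction

A value-based agent explores by acting on a Q-function that promises a high return and has a small Bellman residual on past data. The second requirement is difficult to check. The squared temporal difference (TD) error overestimates the squared residual by a variance term, and this term changes with the candidate function. A second next state from the same state-action pair would remove the bias, but an agent in a large state space may never see one. This is the double-sampling problem (Baird, 1995).

The standard remedy assumes Bellman completeness and subtracts the TD error of the best regressor (Antos et al., 2008). Dann et al. (2021) found its Bayesian counterpart, which divides the TD likelihood by its integral over the prior. Their conditional posterior sampling algorithm has $\sqrt T$ regret whenever the online decoupling coefficient is small. The same two corrections underlie much of the theory of general value function approximation (Jin et al., 2021; Zhong et al., 2022; Xie et al., 2023; Liu et al., 2023).

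Both corrections place a learning problem inside the objective. A single evaluation of the loss, or of the unnormalized posterior density, requires a minimization or an integration over the class. These algorithms therefore ask for more than a perfect optimizer or sampler for explicit objectives. The known ways around the inner problem use extra structure, such as deterministic transitions (Chen et al., 2025), resets (Mhammedi et al., 2024), or a low-rank condition under which average residuals suffice (Jiang et al., 2017).

Dann et al. (2021) asked whether their posterior can be sampled efficiently, and more generally how much computation learning in their setting requires. We answer both questions for general classes. Their posterior is harder to sample than SAT is to solve, unless the polynomial hierarchy collapses. Their regret bound, however, can be attained with ordinary samplers. Our contributions are as follows.

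- We generate the missing next states from the value class itself. For adaptively collected data, their total squared error in predicting Bellman backups is logarithmic in the size of the class, simultaneously for every value function (Theorem 2).
- We give a posterior sampling algorithm with no inner minimization or integral. It has the regret bound of Dann et al. (2021), up to constants, under the same assumptions and with the same complexity measures (Theorem 1). To our knowledge, it is the first algorithm without a nested problem in this generality.
- We show that, for classes given by circuits, learning in this setting is equivalent to SAT under randomized reductions (Theorem 3). Sampling the conditional posterior is $\Sigma_2^p$-hard (Theorem 4).

The algorithm has to search the state space for a state that maximizes a weighted sum of value functions. It thus evaluates value functions at states it has not visited, and is not model-free in the sense of Sun et al. (2019). It never queries the environment at those states.

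### 1.1 Further Related Work

Our loss has the form used by SimGolf (Mhammedi et al., 2024), which obtains its extra next states from a simulator and does not need completeness. Drawing the second sample from a learned model is an old suggestion (Baird, 1995). Models that only need to predict values are studied by Farahmand et al. (2017), Sun et al. (2019), Ayoub et al. (2020) and Grimm et al. (2020). These works start from a class of models, whereas we are given none. Jiang and Xie (2025) survey the min-max approach to Bellman residuals.

Our construction of the lists follows the pattern of Blackwell approachability and defensive forecasting (Blackwell, 1956; Vovk et al., 2005; Cesa-Bianchi and Lugosi, 2006). One keeps exponential weights over tests and issues a forecast against which their mixture cannot win. Related ideas generate outcomes that fool a class of tests (Jetchev and Pietrzak, 2014; Dwork et al., 2021). We compute the forecast by the Frank–Wolfe method (Frank and Wolfe, 1956; Jaggi, 2013). Running exponential weights with an NP oracle goes back to work on exact learning and succinct games (Bshouty et al., 1996; Fortnow et al., 2008).

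On the computational side, Dann et al. (2018) and Kane et al. (2022) prove hardness results for value-based learning. Golowich et al. (2024) and Rohatgi and Foster (2025) ask which oracles are necessary and sufficient, mainly for block MDPs. Their lower bounds concern regression oracles, which are weaker than the primitives used here. For linear Bellman-complete classes, Fan (2026) gives a polynomial-time algorithm under a boundedness condition.

## 2 Setting and Notation

**Episodic Markov decision process.** The MDP $M$ has a finite but arbitrarily large state space $\mathcal X$, a finite action space $\mathcal A$, horizon $H$ and a fixed initial state $x^1$. We write $z=(x,a)$ for a state-action pair and call $y=(r,x')\in[0,1]\times\mathcal X$ an *outcome*. At step $h$ of episode $t$, the agent visits $z_t^h$ and observes the reward and next state $y_t^h\sim P^h(z_t^h)$. The optimal value functions are $Q_h^\star$ and $V_h^\star$. The regret of policies $\pi_1,\dots,\pi_T$ is

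$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(V_1^\star(x^1)-V_1^{\pi_t}(x^1)\big).$$

**Value function approximation.** The agent has a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of Q-functions and a product prior $p_0=\bigotimes_h p_0^h$. We set $\mathcal F_{H+1}=\{0\}$, with the trivial prior, and write $v(x)=\max_a v(x,a)$ for a Q-function $v$. The greedy policy of $f\in\mathcal F$ is $\pi_f$. For $v\in\mathcal F_{h+1}$, an outcome $y=(r,x')$ and a distribution $\nu$ over outcomes, let

$$v[y]=r+v(x'),\qquad v[\nu]=\mathbb E_{y\sim\nu}\,v[y].$$

The Bellman operator is $\mathcal T_hv(z)=v[P^h(z)]$, and the Bellman residual is $\mathcal E_h(f;z)=f^h(z)-\mathcal T_hf^{h+1}(z)$. We use the assumptions of Dann et al. (2021).

**Assumption 1 (Realizability).** $Q_h^\star\in\mathcal F_h$ for every $h$.

**Assumption 2 (Boundedness).** All functions in the class take values in $[0,b-1]$. In particular, $v[y]\in[0,b]$.

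**Assumption 3 (Completeness).** $\mathcal T_hv\in\mathcal F_h$ for every $h$ and $v\in\mathcal F_{h+1}$.

**Computational primitives.** Our algorithm uses two operations.

1. *Sampling from an explicit density.* The density with respect to the prior is proportional to $e^{-E}$, where $E$ is computed by evaluating the candidate functions at stored states and doing arithmetic. This is the input that Metropolis–Hastings and Langevin samplers expect.
2. *State search.* Given functions $v_1,\dots,v_m$ and real weights $w_1,\dots,w_m$, find a state $x$ that maximizes $\sum_iw_iv_i(x)$.

For comparison, let $L_t^h(g,v)=\sum_{s\le t}(g(z_s^h)-v[y_s^h])^2$ be the TD loss. The conditional posterior of Dann et al. (2021) after $t$ episodes is proportional to

$$e^{\lambda f^1(x^1)}\prod_{h=1}^H\frac{p_0^h(f^h)\exp\big(-\eta L_t^h(f^h,f^{h+1})\big)}{\mathbb E_{g\sim p_0^h}\exp\big(-\eta L_t^h(g,f^{h+1})\big)}.\tag{1}$$

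This density is not explicit, because each denominator is an integral that depends on $f$.

## 3 Imagined Posterior Sampling Algorithm

With each transition $(z_t^h,y_t^h)$ we store a distribution $\nu_t^h$ with small support in $\mathcal Y=\{0,1\}\times\mathcal X$. Its support points are the *imagined outcomes*. We first describe how they are used and then how they are chosen.

**Posterior.** Define the loss

$$\tilde L_t^h(g,v)=\sum_{s\le t}\big(g(z_s^h)-v[\nu_s^h]\big)^2 .$$

Before episode $t$, we sample from

$$p_t(df)\propto\exp\Big(\lambda f^1(x^1)-\eta\sum_{h=1}^H\tilde L_{t-1}^h(f^h,f^{h+1})\Big)\,p_0(df),\qquad \eta=\frac1{12b^2}.\tag{2}$$

This keeps the optimistic prior of (1). The observed outcomes have been replaced by imagined ones, and there are no denominators.

**Critic.** A pair $(g,v)\in\mathcal F_h\times\mathcal F_{h+1}$ exposes a flaw in the imagined outcomes if $g$ predicts the observed target $v[y]$ better than they do. Its winnings in episode $s$ are

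$$W_s^h(g,v)=\big(v[\nu_s^h]-v[y_s^h]\big)^2-\big(g(z_s^h)-v[y_s^h]\big)^2 .$$

The critic is the explicit distribution

$$q_t^h(dg,dv)\propto\exp\Big(\alpha\sum_{s<t}W_s^h(g,v)\Big)\,p_0^h(dg)\,p_0^{h+1}(dv),\qquad\alpha=\frac1{4b^2}.\tag{3}$$

Here $g$ and $v$ work together to expose a flaw, so they can be sampled jointly. In (1), a well-fitting $g$ in the denominator counts against $f^{h+1}$.

**Imagined outcomes.** We choose $\nu_t^h$ as an approximate minimizer of

$$\mathbb E_{(g,v)\sim q_t^h}\big(g(z_t^h)-v[\nu]\big)^2$$

over distributions $\nu$ on $\mathcal Y$. This is a convex least-squares problem in which value functions are the data points and states are the features. Algorithm 1 solves it on

$$m=\big\lceil2T^2\ln(8|\mathcal X|^3HT/\delta)\big\rceil$$

draws from the critic, where $\delta\in(0,1]$ is a confidence parameter. These draws cost computation but no episodes, which is why $|\mathcal X|$ will not enter the regret.

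> **Algorithm 1: Imagine$(q,z)$**
>
> 1. Draw $(g_1,v_1),\dots,(g_m,v_m)$ independently from $q$. Let $\nu$ be the point mass at a fixed element of $\mathcal Y$.
> 2. Set $w_i=g_i(z)-v_i[\nu]$. Find $\hat y\in\mathcal Y$ that maximizes $\frac1m\sum_iw_i(v_i[\hat y]-v_i[\nu])$, and call the maximum $G$.
> 3. If $G\le b^2/T$, return $\nu$.
> 4. Let $\gamma$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ with $\gamma\le G/b^2$. Multiply $\nu$ by $1-\gamma$, add mass $\gamma$ at $\hat y$, and go to step 2.

Step 2 is one state search. The reward coordinate of $\hat y$ is determined by the sign of $\sum_iw_i$.

> **Algorithm 2: Imagined Posterior Sampling**
>
> **Input:** class $\mathcal F$, prior $p_0$, optimism parameter $\lambda>0$, number of episodes $T$. Set $\delta=1/T$.
>
> For $t=1,\dots,T$:
>
> 1. Draw $f_t$ from (2) and play one episode with $\pi_{f_t}$.
> 2. For each $h$, compute $\nu_t^h=\text{Imagine}(q_t^h,z_t^h)$ and store $(z_t^h,y_t^h,\nu_t^h)$.

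It is essential that $\nu_t^h$ is computed without looking at $y_t^h$. The point mass at $y_t^h$ would defeat every critic, and it would turn $\tilde L$ back into the biased TD loss.

## 4 Regret of Imagined Posterior Sampling

We state our bound in terms of the two quantities introduced by Dann et al. (2021).

**Function class term.** For $v\in\mathcal F_{h+1}$, let $\mathcal F_h(\epsilon,v)=\{g\in\mathcal F_h:\|g-\mathcal T_hv\|_\infty\le\epsilon\}$, and define

$$\kappa^h(\epsilon)=\sup_{v\in\mathcal F_{h+1}}\ln\frac1{p_0^h(\mathcal F_h(\epsilon,v))},\qquad\kappa(\epsilon)=\sum_{h=1}^H\kappa^h(\epsilon).$$

Completeness enters the regret bound only through this quantity. For a finite complete class with uniform priors, $\kappa(\epsilon)\le\ln|\mathcal F|$ for every $\epsilon\ge0$.

**Structural complexity measure.** For $\mu>0$, the online decoupling coefficient $\mathrm{dc}(\mu)=\mathrm{dc}(\mathcal F,M,T,\mu)$ is the least $K$ such that all $f_1,\dots,f_T\in\mathcal F$ satisfy

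$$\sum_{t=1}^T\sum_{h=1}^H\mathbb E_{\pi_{f_t}}\big[\mathcal E_h(f_t;z^h)\big]\le\mu\sum_{t=1}^T\sum_{h=1}^H\sum_{s<t}\mathbb E_{\pi_{f_s}}\big[\mathcal E_h(f_t;z^h)^2\big]+\frac K{4\mu}.\tag{4}$$

**Main regret bound.**

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 satisfies*

$$\mathbb E[\operatorname{Reg}(T)]\le\frac\lambda\eta\,\mathrm{dc}\Big(\frac\eta{4\lambda}\Big)+\frac T\lambda\big(4\kappa(b/T)+6H\big)+b .$$

*In particular, let $D\ge\sup_{\mu\le1}\mathrm{dc}(\mu)$ and $\lambda=\sqrt{T(\kappa(b/T)+H)/(b^2D)}$. If $48b^2\lambda\ge1$, then*

$$\mathbb E[\operatorname{Reg}(T)]\le18\,b\sqrt{D\,\big(\kappa(b/T)+H\big)\,T}+b .$$

*Each episode uses $1+Hm$ draws from explicit densities and at most $H(6T+1)$ state searches. Each unnormalized log-density is computed from $O(HT^2)$ values of the form $g(z)$ or $v(x)$.*

With the same choice $\epsilon=b/T$, Theorem 1 of Dann et al. (2021) gives the first bound with $2\kappa$ in place of $4\kappa$, for any $\eta\le0.4/b^2$. Removing the denominators therefore costs only a constant factor in the bound.

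### 4.1 Imagined Outcomes and Their Relation to Other Estimators

The accuracy of the imagined outcomes does not depend on how the data are collected. For finite classes, let

$$N=\max_h|\mathcal F_h|,\qquad\beta=10b^2\ln(eN^2H/\delta).$$

**Theorem 2.** *Let $\mathcal F$ be finite with uniform priors, and let Assumptions 2 and 3 hold. Collect $T$ episodes with arbitrary, adaptively chosen policies, and set $\nu_t^h=\mathrm{Imagine}(q_t^h,z_t^h)$. With probability at least $1-2\delta$, for all $h$ and all $v\in\mathcal F_{h+1}$,*

$$\sum_{t=1}^T\big(v[\nu_t^h]-\mathcal T_hv(z_t^h)\big)^2\le\beta .$$

Up to a constant, this is the usual guarantee for solving a separate least-squares problem for each of the $|\mathcal F_{h+1}|$ targets. Here one set of stored lists serves all targets.

**Confidence sets.** On the event of Theorem 2, the triangle inequality gives

$$\Big|\sqrt{\tilde L_t^h(f^h,f^{h+1})}-\sqrt{\textstyle\sum_{s\le t}\mathcal E_h(f;z_s^h)^2}\,\Big|\le\sqrt\beta\qquad\text{for all }f,h,t .$$

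Hence the set $\{f:\tilde L_t^h(f^h,f^{h+1})\le\beta\text{ for all }h\}$ contains $Q^\star$, and each of its members has cumulative squared residual at most $4\beta$ at every step. These are the two properties provided by the min-max confidence sets of Jin et al. (2021). Membership in our set is checked by direct evaluation.

**Value-equivalent models.** Algorithm 1 can be run at any pair $z$, whether visited or not. Define a Markov kernel $\hat P^h(z)$ as follows: choose $t$ uniformly from $\{1,\dots,T\}$, run $\text{Imagine}(q_t^h,z)$ with fresh randomness, and draw an outcome from the result.

**Corollary 1.** *In Theorem 2, suppose that one policy $\pi$ is used in all episodes. With probability at least $1-3\delta$, for every $h$,*

$$\max_{v\in\mathcal F_{h+1}}\mathbb E_\pi\big(v[\hat P^h(z^h)]-v[P^h(z^h)]\big)^2\le\frac{3\beta}T .$$

A complete value class thus yields a one-step simulator that is accurate for all its members on the data distribution, however complicated the true transitions are.

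### 4.2 Interpretation of Theorem 1

**Coverability.** Xie et al. (2023) define the sequential extrapolation coefficient $S$. It bounds, for every $h$ and every sequence $f_1,\dots,f_T$, the sum

$$\sum_{t=1}^T\frac{\big(\mathbb E_{\pi_{f_t}}[\mathcal E_h(f_t;z^h)]\big)^2}{\max\big\{1,\sum_{s<t}\mathbb E_{\pi_{f_s}}[\mathcal E_h(f_t;z^h)^2]\big\}} .$$

For values in $[0,1]$, they show that $S=O(C_{\rm cov}\ln T)$, where $C_{\rm cov}=\max_h\sum_z\sup_\pi\Pr_\pi(z^h=z)$ is the coverability coefficient. Apply $\sqrt a\le\mu c+a/(4\mu c)$ to each numerator $a$ and denominator $c$. This gives $\mathrm{dc}(\mu)\le H(S+4\mu^2T)$, and tuning $\lambda$ in Theorem 1 yields the following.

**Corollary 2.** *For a finite class with uniform priors that satisfies Assumptions 1–3 with $b=2$, Algorithm 2 with a suitable $\lambda$ has*

$$\mathbb E[\operatorname{Reg}(T)]=O\Big(\sqrt{C_{\rm cov}\,H\,(H+\ln|\mathcal F|)\,T\ln T}\Big).$$

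**Computational complexity.** Call a class *succinct* if $\mathcal F_h=\{f_\theta^h:\theta\in\{1,\dots,N_h\}\}$ and a given Boolean circuit maps $(h,\theta,x,a)$ to $f_\theta^h(x,a)$, written as a binary fraction. The priors are uniform over indices, so completeness gives $\kappa(\epsilon)\le\sum_h\ln N_h$. The *size* of an instance is the circuit size plus $H+|\mathcal A|+b$. We take $b$ and $\lambda$ to be integers, and rewards to be binary fractions of polynomial length. Both $|\mathcal X|$ and $N_h$ may be exponential in the size.

**Theorem 3.** *(a) For succinct classes, there is a randomized algorithm with a SAT oracle that runs in time polynomial in the size, $T$ and $\lambda$. Its expected regret exceeds the bound of Theorem 1 by at most $1$.*

*(b) Consider the succinct instances that satisfy Assumptions 1–3 and $\sup_{\mu\le1}\mathrm{dc}(\mu)\le6H$. Suppose a randomized polynomial-time algorithm with an oracle $\mathcal O$ has expected regret at most $T/2$ on all of them, for some $T$ polynomial in the size. Then $\mathrm{NP}\subseteq\mathrm{BPP}^{\mathcal O}$.*

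Part (b) is a routine reduction in the spirit of Kane et al. (2022), included to show that part (a) is tight. Together they say that SAT is a minimal oracle for this setting, in the sense of Golowich et al. (2024). The next result shows that part (a) cannot come from a better implementation of (1).

**Theorem 4.** *Fix $\eta>0$. Suppose a randomized polynomial-time algorithm with a SAT oracle can sample within total variation distance $1/2$ of (1), for succinct classes satisfying Assumptions 1–3. Then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses. This holds already for $H=3$, with $\lambda$ and the numbers of states, actions and episodes all polynomial, and whichever actions are played.*

## 5 Proof Overview of Theorem 1

Complete proofs are in the appendix. The argument has four steps.

The first step is the optimality condition of the least-squares problem in Algorithm 1. At an exact minimizer $\nu$, moving mass to any outcome $y$ cannot reduce the objective, so

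$$\mathbb E_{(g,v)\sim q}\big[(g(z)-v[\nu])(v[y]-v[\nu])\big]\le0\qquad\text{for every }y .$$

The left side is an average of terms indexed by triples of outcomes. A number of critic draws logarithmic in $|\mathcal X|$ therefore enforces the condition up to an error $O(b^2/T)$.

Second, the condition holds for whichever outcome actually occurs. It cancels the first-order growth of the critic's total weight, and we obtain

$$\mathbb E_{v\sim p_0^{h+1}}\left[\frac{\mathbb E_{g\sim p_0^h}\exp\big(-\alpha L_t^h(g,v)\big)}{\exp\big(-\alpha\sum_{s\le t}(v[\nu_s^h]-v[y_s^h])^2\big)}\right]\le e .$$

The numerator is the integral that appears in (1), with learning rate $\alpha$. On average over the prior, it is now dominated by an explicit quantity.

Third, completeness puts prior mass $e^{-\kappa^h}$ near the true backup of each $v$. The imagined outcomes must therefore predict $v[y]$ almost as well as $\mathcal T_hv$ does. They were chosen without seeing $y$, so they can do this only by being close to $\mathcal T_hv$.

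Finally, we use the variational argument of Dann et al. (2021). The relative entropy of the posterior pays for evaluating the error of the imagined outcomes at the sampled function $f_t$. The decoupling inequality (4) then converts the resulting bound on squared residuals into a regret bound.

## 6 Conclusion

Under Bellman completeness, the next states needed to estimate Bellman residuals can be generated from the value class. They replace the inner integral of conditional posterior sampling and the inner minimization of optimistic algorithms, with only constant factors lost in the statistical bounds. For succinct classes, this makes the learning problem equivalent to SAT, although the conditional posterior itself is hard for the next level of the hierarchy.

These results do not give a polynomial-time algorithm without oracles, and Theorem 3(b) rules one out in this generality unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The posterior (2) is still sampled jointly over all steps, and the number of oracle calls per episode is polynomial in $T$. Reducing this number, and testing the method with gradient-based samplers and searches, are natural next steps.

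# Appendix

## A Full Proof of Theorem 1

### A.1 Accuracy of the Imagined Outcomes

Throughout this subsection, Assumption 2 holds, the priors are arbitrary, and the policies may be chosen adaptively in any way. Let $\mathcal H_t$ be the history through episode $t$, including all imagined outcomes.

**Lemma 1.** *For any $q$ and $z$, Algorithm 1 stops after at most $6T$ updates. With probability at least $1-\delta/(HT)$, its output satisfies*

$$\mathbb E_{(g,v)\sim q}\big[(g(z)-v[\nu])(v[y]-v[\nu])\big]\le\frac{2b^2}T\qquad\text{for all }y\in[0,1]\times\mathcal X.\tag{5}$$

*Proof.* Let $\Phi(\nu)=\frac1{2m}\sum_i(g_i(z)-v_i[\nu])^2$, a convex function of the distribution $\nu$ on $\mathcal Y$. Its derivative at $\nu$ in the direction $\nu'-\nu$ is

$$-\frac1m\sum_iw_i\big(v_i[\nu']-v_i[\nu]\big)\ge-G .$$

Hence $\Phi(\nu)-\min\Phi\le G$. Both factors in each summand are at most $b$ in absolute value, so $G\le b^2$. The step size thus satisfies $G/(2b^2)<\gamma\le G/b^2$. Expanding the square shows that an update lowers $\Phi$ by at least

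$$\gamma G-\frac{\gamma^2b^2}2\ge\frac{3G^2}{8b^2}.$$

Let $d_k$ be the value of $\Phi-\min\Phi$ after $k$ updates. Then $d_{k+1}\le d_k-3d_k^2/(8b^2)$. While $d_{k+1}>0$, this implies $1/d_{k+1}\ge1/d_k+3/(8b^2)$, so $d_k\le8b^2/(3k)$. After $3T$ updates, the remaining gap is at most $8b^2/(9T)$. Every further update has $G>b^2/T$ and lowers $\Phi$ by more than $3b^2/(8T^2)$. There are therefore fewer than $3T$ further updates.

For $y_1,y_2,y\in\mathcal Y$, define

$$\phi_{y_1,y_2,y}(g,v)=(g(z)-v[y_1])(v[y]-v[y_2])\in[-b^2,b^2].$$

By Hoeffding's inequality, the mean of this function under $q$ exceeds its sample mean by more than $b^2/T$ with probability at most $e^{-m/(2T^2)}$. There are $8|\mathcal X|^3$ triples. By the choice of $m$, with probability at least $1-\delta/(HT)$ this happens for none of them.

On that event, average over independent $y_1,y_2\sim\nu$, where $\nu$ is the output. The mean under $q$ becomes the left side of (5). The sample mean is at most $G\le b^2/T$ by the stopping rule. This proves (5) for $y\in\mathcal Y$. The left side of (5) is affine in the reward coordinate of $y$, so the bound extends to all rewards in $[0,1]$. ∎

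Let $\Omega$ be the event that (5) holds for all $HT$ calls $\text{Imagine}(q_t^h,z_t^h)$. Each call uses fresh draws, so $\Pr(\Omega)\ge1-\delta$.

**Lemma 2.** *On $\Omega$, for all $h$ and $t\le T$,*

$$Z_t^h:=\mathbb E_{g\sim p_0^h,\,v\sim p_0^{h+1}}\exp\Big(\alpha\sum_{s\le t}W_s^h(g,v)\Big)\le e .$$

*Proof.* Fix $h$ and $t$. Put $w=g(z_t^h)-v[\nu_t^h]$ and $\Delta=v[y_t^h]-v[\nu_t^h]$. Then

$$W:=W_t^h(g,v)=\Delta^2-(w-\Delta)^2=2w\Delta-w^2 .$$

Since $|\Delta|\le b$ and $|w-\Delta|\le b$, we have both $|W|\le b^2$ and $|W|\le2b|w|$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $4\alpha b^2=1$, we get

$$e^{\alpha W}\le1+2\alpha w\Delta-\alpha w^2+4\alpha^2b^2w^2=1+2\alpha w\Delta .$$

Apply (5) with $y=y_t^h$ to obtain

$$\frac{Z_t^h}{Z_{t-1}^h}=\mathbb E_{q_t^h}\,e^{\alpha W}\le1+\frac1T .$$

The claim follows from $Z_0^h=1$. ∎

Define the error of the imagined outcomes and its log-moment under the prior by

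$$\Lambda_t^h(v)=\sum_{s\le t}\big(v[\nu_s^h]-\mathcal T_hv(z_s^h)\big)^2,\qquad\Gamma_t^h=\ln\mathbb E_{v\sim p_0^{h+1}}\exp\Big(\frac{\Lambda_t^h(v)}{10b^2}\Big).$$

**Lemma 3.** *For each $h$ there is a nonnegative supermartingale $(Y_t^h)_{t\le T}$ with $Y_0^h=1$ such that, on $\Omega$, for all $t\le T$ and $\epsilon\ge0$,*

$$\Gamma_t^h\le\frac12\Big(1+\kappa^h(\epsilon)+\frac{T\epsilon}{2b}+\ln Y_t^h\Big).\tag{6}$$

*If $\delta=1/T$, then $\mathbb E\,\Gamma_t^h\le\frac12\kappa^h(b/T)+2$.*

*Proof.* Fix $h$ and let

$$u_s(v)=v[\nu_s^h]-\mathcal T_hv(z_s^h),\qquad\xi_s(v)=v[y_s^h]-\mathcal T_hv(z_s^h).$$

The distribution $\nu_s^h$ is a function of $\mathcal H_{s-1}$, $z_s^h$ and fresh randomness. Conditionally on $(\mathcal H_{s-1},z_s^h,\nu_s^h)$, the outcome $y_s^h$ therefore has law $P^h(z_s^h)$. Under this conditioning $u_s$ is fixed, while $\xi_s$ has mean zero and lies in an interval of length $b$. Hoeffding's lemma bounds the conditional mean of $e^{2\alpha u_s\xi_s}$ by $e^{\alpha^2b^2u_s^2/2}=e^{\alpha u_s^2/8}$. Hence

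$$Y_t^h=\mathbb E_{v\sim p_0^{h+1}}\exp\Big(\alpha\sum_{s\le t}\big(2u_s\xi_s-\tfrac18u_s^2\big)\Big)$$

is a nonnegative supermartingale with $Y_0^h=1$.

If $g\in\mathcal F_h(\epsilon,v)$, then $(g(z_s^h)-v[y_s^h])^2\le\xi_s^2+2b\epsilon$. It follows that

$$W_s^h(g,v)\ge(u_s-\xi_s)^2-\xi_s^2-2b\epsilon=u_s^2-2u_s\xi_s-2b\epsilon .$$

Restrict the integral over $g$ in Lemma 2 to this set, whose prior mass is at least $e^{-\kappa^h(\epsilon)}$. On $\Omega$, this gives

$$\mathbb E_{v\sim p_0^{h+1}}\exp\Big(\alpha\sum_{s\le t}\big(u_s^2-2u_s\xi_s\big)\Big)\le\exp\Big(1+\kappa^h(\epsilon)+\frac{T\epsilon}{2b}\Big).$$

The average of the exponent on the left and the exponent in $Y_t^h$ is $\frac{7\alpha}{16}\Lambda_t^h(v)$. Since $\frac{7\alpha}{16}=\frac7{64b^2}\ge\frac1{10b^2}$, the Cauchy–Schwarz inequality proves (6).

For the last claim, take $\epsilon=b/T$. On $\Omega$, use (6) with $\ln Y_t^h\le Y_t^h$ and $\mathbb EY_t^h\le1$. Outside $\Omega$, which has probability at most $1/T$, use $\Gamma_t^h\le T/10$. We obtain $\mathbb E\,\Gamma_t^h\le\frac12\kappa^h(b/T)+\frac34+\frac12+\frac1{10}$. ∎

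We also need a standard comparison between a sum and its conditional means.

**Lemma 4.** *If $X_s\in[0,b^2]$ is adapted to a filtration $(\mathcal G_s)$, then*

$$\mathbb E\exp\Big(\frac1{b^2}\sum_{s\le t}\big(\tfrac12\mathbb E[X_s\mid\mathcal G_{s-1}]-X_s\big)\Big)\le1 .$$

*Proof.* For $x\in[0,1]$ we have $e^{-x}\le1-x/2$. Thus $\mathbb E[e^{-X_s/b^2}\mid\mathcal G_{s-1}]\le\exp(-\mathbb E[X_s\mid\mathcal G_{s-1}]/(2b^2))$, and the claim follows by induction on $t$. ∎

*Proof of Theorem 2.* By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $Y_t^h\le H/\delta$ for all $h$ and $t$. Intersect this event with $\Omega$, and apply (6) with $\epsilon=0$ and $\kappa^h(0)\le\ln N$. Every $v$ has prior mass at least $1/N$, so

$$\frac{\Lambda_T^h(v)}{10b^2}\le\ln N+\Gamma_T^h\le\ln N+\frac12\ln\frac{eNH}\delta\le\ln\frac{eN^2H}\delta .\qquad∎$$

*Proof of Corollary 1.* The pair $z_t^h$ is independent of $\mathcal H_{t-1}$ and has the same law in every episode. Jensen's inequality gives

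$$T\,\mathbb E_\pi\big(v[\hat P^h(z^h)]-\mathcal T_hv(z^h)\big)^2\le\sum_{t=1}^T\mathbb E\big[u_t(v)^2\mid\mathcal H_{t-1}\big].$$

Apply Lemma 4, Markov's inequality and a union bound over $h$ and $v$. With probability at least $1-\delta$, the right side is at most $2\Lambda_T^h(v)+2b^2\ln(NH/\delta)$ for all $h$ and $v$. On the event of Theorem 2, this is at most $3\beta$. ∎

### A.2 Proof of the Regret Bound

Set $\epsilon=b/T$ and $\kappa=\kappa(\epsilon)$, which we may assume to be finite. Fix an episode $t$ and abbreviate

$$\tilde L(f)=\sum_h\tilde L_{t-1}^h(f^h,f^{h+1}),\qquad\Lambda(f)=\sum_h\Lambda_{t-1}^h(f^{h+1}),\qquad\Gamma=\sum_h\Gamma_{t-1}^h,$$

$$\hat R^h(f)=\sum_{s<t}\mathcal E_h(f;z_s^h)^2,\qquad R_t^h(f)=\sum_{s<t}\mathbb E_{\pi_{f_s}}\big[\mathcal E_h(f;z^h)^2\big].$$

Let $\hat R=\sum_h\hat R^h$, $R_t=\sum_hR_t^h$ and $\Delta f=f^1(x^1)-V_1^\star(x^1)$. Write $\mathrm{KL}(\rho)$ for the relative entropy of $\rho$ with respect to $p_0$. The inequality $(a+c)^2\le2a^2+2c^2$ gives

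$$\tilde L\le2\hat R+2\Lambda,\qquad\hat R\le2\tilde L+2\Lambda .\tag{7}$$

**Lemma 5.** *There is an $\mathcal H_{t-1}$-measurable variable $U$ with $\mathbb EU\le0$ such that every distribution $\rho$ on $\mathcal F$ satisfies*

$$\mathbb E_\rho\Lambda\le10b^2\big(\mathrm{KL}(\rho)+\Gamma\big),\qquad\mathbb E_\rho\big[\tfrac12R_t-\hat R\big]\le b^2\big(2\,\mathrm{KL}(\rho)+U\big).$$

*Proof.* We use the Donsker–Varadhan inequality $\mathbb E_\rho\psi\le\mathrm{KL}(\rho)+\ln\mathbb E_{p_0}e^\psi$. The summands of $\Lambda$ depend on different coordinates of $f$, and $p_0$ is a product. Hence $\ln\mathbb E_{p_0}e^{\Lambda/(10b^2)}=\Gamma$, which gives the first bound.

For the second, define

$$U^h=\ln\mathbb E_{p_0}\exp\big((\tfrac12R_t^h-\hat R^h)/b^2\big),\qquad U=\sum_hU^h .$$

Apply Lemma 4 for each fixed $f$, with $\mathcal G_{s-1}$ generated by $\mathcal H_{s-1}$ and $f_s$. Fubini's theorem and Jensen's inequality then give $\mathbb EU^h\le0$.

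Following Dann et al. (2021), we treat odd and even $h$ separately. The term for step $h$ depends only on $(f^h,f^{h+1})$, so the exponential moment factorizes over steps of the same parity. Apply the Donsker–Varadhan inequality once for each parity and add the results. ∎

**Lemma 6.** *For every $t\le T$,*

$$\mathbb E\Big[\frac\eta4R_t(f_t)-\lambda\,\Delta f_t\Big]\le\frac{\lambda b}T+4\kappa+6H .$$

*Proof.* By the Gibbs variational principle, the posterior $p_t$ minimizes

$$J(\rho)=\mathbb E_\rho\big[\eta\tilde L(f)-\lambda\,\Delta f\big]+\mathrm{KL}(\rho).$$

Let $\rho^\star$ be $p_0$ conditioned on $\prod_h\mathcal F_h(\epsilon,Q_{h+1}^\star)$. Realizability gives $\mathrm{KL}(\rho^\star)\le\kappa$. Every $f$ in this set has $\|f^h-Q_h^\star\|_\infty\le\epsilon$ for all $h$. Consequently $|\Delta f|\le\epsilon$ and $|\mathcal E_h(f;z)|\le2\epsilon$. By (7), Lemma 5 and $\eta b^2=1/12$,

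$$J(p_t)\le J(\rho^\star)\le\eta\big(8HT\epsilon^2+20b^2(\kappa+\Gamma)\big)+\lambda\epsilon+\kappa\le\lambda\epsilon+\frac83\kappa+\frac53\Gamma+\frac23H.\tag{8}$$

Next, apply Lemma 5 and (7) with $\rho=p_t$:

$$\begin{aligned}\mathbb E_{p_t}R_t&\le2\,\mathbb E_{p_t}\hat R+4b^2\,\mathrm{KL}(p_t)+2b^2U\\&\le4\,\mathbb E_{p_t}\tilde L+44b^2\,\mathrm{KL}(p_t)+40b^2\Gamma+2b^2U .\end{aligned}$$

Multiply by $\eta/4$. The coefficient of $\mathrm{KL}(p_t)$ becomes $11/12\le1$, so

$$\mathbb E_{p_t}\Big[\frac\eta4R_t-\lambda\,\Delta f\Big]\le J(p_t)+\frac56\Gamma+\frac U{24}.$$

Insert (8) and take expectations. Lemma 3 gives $\mathbb E\,\Gamma\le\kappa/2+2H$, and $\mathbb EU\le0$. The result is at most

$$\lambda\epsilon+\frac83\kappa+\frac52\Big(\frac\kappa2+2H\Big)+\frac23H\le\lambda\epsilon+4\kappa+6H .\qquad∎$$

*Proof of Theorem 1.* Telescoping along a trajectory of $\pi_f$ gives the identity of Jiang et al. (2017),

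$$V_1^\star(x^1)-V_1^{\pi_f}(x^1)=\sum_h\mathbb E_{\pi_f}\big[\mathcal E_h(f;z^h)\big]-\Delta f .$$

Sum it over $f_1,\dots,f_T$ and apply (4) with $\mu=\eta/(4\lambda)$:

$$\operatorname{Reg}(T)\le\frac\lambda\eta\,\mathrm{dc}\Big(\frac\eta{4\lambda}\Big)+\frac1\lambda\sum_{t=1}^T\Big(\frac\eta4R_t(f_t)-\lambda\,\Delta f_t\Big).$$

Lemma 6 now gives the first bound. The condition $48b^2\lambda\ge1$ means that $\mu\le1$, and substituting the stated $\lambda$ gives the second bound.

By Lemma 1, each call to Algorithm 1 makes at most $6T+1$ state searches and returns a distribution with at most $6T+1$ support points. The densities (2) and (3) involve at most $HT$ stored transitions. This proves the claims on computation. ∎

## B Proofs for Computational Complexity

### B.1 Proof of Theorem 3 (Equivalence with SAT)

**Part (a).** We use the theorem of Bellare et al. (2000). For every NP relation, there is a randomized polynomial-time algorithm with an NP oracle that, on any instance having a witness, outputs one with at least constant probability. Conditioned on success, the witness is uniformly distributed.

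All arithmetic in Algorithm 1 can be done exactly. Each step size is a power of two larger than $1/(2T)$, and there are at most $6T$ updates. The weights of $\nu$ therefore have $O(T\log(2T))$ bits. The objective of a state search is a rational number computable in polynomial time, with a common denominator of polynomial length. A maximizer is found by binary search and self-reduction with the SAT oracle.

Each of (2) and (3) is a distribution over tuples $\theta$ of indices, with weights $e^{-E(\theta)}$. Here $E$ is computable in polynomial time and $|E|\le B$ for a known polynomial $B$. For a precision parameter $k$, we can compute in polynomial time a positive integer $I(\theta)$ within distance $1$ of $2^ke^{B-E(\theta)}$. Its relative error is at most $2^{-k}$.

The pairs $(\theta,i)$ with $1\le i\le I(\theta)$ are the witnesses of an NP relation. The first coordinate of a uniform witness is within total variation distance $O(2^{-k})$ of the desired distribution. Repeating the generator $O(k)$ times also reduces its failure probability to $2^{-k}$.

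Algorithm 2 makes $T(1+Hm)$ draws. Choose $k$ so that their total variation errors sum to at most $1/(HT)$. The implemented and ideal runs can then be coupled to agree except with this probability. Regret is at most $HT$, so its expectation increases by at most $1$.

**Part (b).** By Valiant and Vazirani (1986), it suffices to find, with constant probability, the satisfying assignment of a formula $\varphi$ on $n$ variables that has exactly one.

Let $H=n$, $\mathcal X=\{0,1\}^n$ and $\mathcal A=\{0,1\}$. The action at step $h$ overwrites bit $h$ of the state. The only reward is $\varphi(x_1,\dots,x_{n-1},a)$, paid at the last step. This MDP can be simulated from $\varphi$. For $\theta\in\{0,1\}^n$, set

$$f_\theta^h(x,a)=\varphi(\theta)\cdot\mathbf 1\big[(x_1,\dots,x_{h-1},a)=(\theta_1,\dots,\theta_h)\big].$$

As a set of functions, $\mathcal F_h=\{0,Q_h^\star\}$. Assumptions 1–3 hold with $b=2$, and every residual at step $h$ is $0$ or $\pm Q_h^\star$.

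Trajectories of greedy policies are deterministic. Fix $h$, and let $j$ be the number of episodes with $\mathcal E_h(f_t;z_t^h)=1$. Step $h$ contributes at most $j$ to the left side of (4). If $s<t$ are two such episodes, then $\mathcal E_h(f_t;z_s^h)=1$, so step $h$ contributes at least $j(j-1)/2$ to the sum of squares. For $\mu\le1$,

$$j-\frac{\mu j(j-1)}2\le1+\frac1{2\mu}\le\frac6{4\mu}.$$

Hence $\mathrm{dc}(\mu)\le6H$.

The optimal value is $1$. A learner with expected regret at most $T/2$ therefore collects a reward with probability at least $1/2$, and the actions of a rewarded episode satisfy $\varphi$. ∎

### B.2 Proof of Theorem 4 (Hardness of the Conditional Posterior)

Let $\varphi(\sigma,\tau)$ be a formula with $\sigma,\tau\in\{0,1\}^n$. Call $\sigma$ *good* if $\varphi(\sigma,\tau)=1$ for all $\tau$. Deciding whether a good $\sigma$ exists is $\Sigma_2^p$-complete. By padding, we may assume that $n$ is a sufficiently large power of two.

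**Construction.** Let $t=n^3$, $K=t+1$, $\lambda\ge8n$ and $H=3$. The states are $j\in\{1,\dots,n\}$ and the actions are $a\in\{1,\dots,K\}$. All rewards are zero. Whatever the actions, $x^2$ is uniform and $x^3=x^2$. The class is as follows, where $k$ ranges over actions.

- $\mathcal F_3$ consists of the functions $v_{\sigma,k}(j,a)=\frac12\sigma_j\mathbf 1[a=k]$.
- $\mathcal F_2$ has *high* indices $(\sigma,k)$. The corresponding function equals $1$ if $a=k$, and $\sigma_j/2$ otherwise.
- $\mathcal F_2$ also has *low* indices $(\sigma,\tau,\omega)$ with $\omega\in\{0,1\}^{4n}$. The corresponding function is $\sigma_j/2$ if $\varphi(\sigma,\tau)=0$ or $(\tau,\omega)=(0,0)$. Otherwise it is the constant $1/4$.
- $\mathcal F_1$ consists of the $4n+1$ constants $0,\frac1{4n},\dots,1$.

This class is succinct and bounded with $b=2$. Every $\mathcal F_h$ contains $Q_h^\star=0$. The backup of $v_{\sigma,k}$ is the low function with index $(\sigma,0,0)$. The backup of every element of $\mathcal F_2$ is a constant in $\mathcal F_1$. Thus Assumptions 1–3 hold.

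Collect $t$ episodes in any way. With probability $1-o(1)$, every state occurs at least $n^2/2$ times at step 2, and we condition on this event. Since $K>t$, some action $k_2$ was never played at step 2, and some action $k_3$ was never played at step 3.

Let $c^h(\cdot\mid\cdot)$ denote the $h$-th factor of the product in (1), which is a conditional distribution. The posterior probability of the index $(\sigma,k)$ at step 3 is proportional to the weight

$$\exp\big(-\eta L_t^3(v_{\sigma,k},0)\big)\;\mathbb E_{g\sim c^2(\cdot\mid v_{\sigma,k})}\Psi(g),\qquad\text{where }\Psi(g)=\mathbb E_{f^1\sim c^1(\cdot\mid g)}\,e^{\lambda(f^1-1)}\le1 .$$

**Bounds on $\Psi$.** If $g$ is high, all targets at step 1 equal $1$. The constant $1$ then has zero loss, so $\Psi(g)\ge1/(4n+1)$.

If $g$ is low, all targets lie in $[0,1/2]$. The loss of any constant that is at least $3/4$ exceeds the loss of the constant $1/2$ by at least $t/16$. Therefore

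$$\Psi(g)\le e^{-\lambda/4}+(4n+1)e^{-\eta t/16}\le2^{-2n}.$$

**Indices that are not good.** If $\sigma$ is not good, at least $2^{4n}$ low indices have zero loss against $v_{\sigma,k}$. There are only $2^nK$ high indices, so their probability under $c^2(\cdot\mid v_{\sigma,k})$ is at most $2^{-3n}K\le2^{-2n}$. The weight of $(\sigma,k)$ is thus at most $2\cdot2^{-2n}$. All such indices together have weight at most $2K2^{-n}$.

**Good indices.** Let $\sigma$ be good, and consider $(\sigma,k_3)$. Its loss at step 3 is zero. Among the low indices, only $(\sigma,0,0)$ represents the function $\sigma_j/2$. Every other low function either is the constant $1/4$ or differs from $\sigma_j/2$ by $1/2$ at some state. Its loss against $v_{\sigma,k_3}$ is therefore at least $n^2/8$.

The sum of $e^{-\eta L_t^2}$ over low indices is consequently at most $1+2^{6n}e^{-\eta n^2/8}\le2$. The high index $(\sigma,k_2)$ has zero loss. So the high indices have conditional probability at least $1/3$, and $(\sigma,k_3)$ has weight at least $1/(12n+3)$.

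**Conclusion.** If a good $\sigma$ exists, a draw from (1) has a good $\sigma$ at step 3 with probability $1-o(1)$. A sampler within total variation distance $1/2$ produces one with probability at least $1/2-o(1)$. One SAT query checks whether the returned $\sigma$ is good, so repetition gives $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

Finally, $\mathrm{BPP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The theorem of Karp and Lipton (1980), relativized to an NP oracle, states that $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$ collapses the polynomial hierarchy to its third level. ∎
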